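# A Noise Window for the Inheritance of Fitness in an Adaptive Gene Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive gene network of Pham and Kaneko, the genotype is never copied. The couplings among target genes are rebuilt in each generation from the parent's stationary expression correlations. We ask how long fitness survives this procedure. We solve the problem for large binary networks that start from an ordered genotype, with strong Hebbian selection, weak coupling to non-target genes, and a small constant bias towards coherent loops. For an explicit range of biases there are three phases. At low noise the expression pattern stays ordered but drifts, and fitness decays to zero. At intermediate noise fitness is inherited indefinitely. At high noise order is lost. We obtain both thresholds, the stationary fitness and the exponent of the lifetime in the weak-coupling limit. For symmetric Gaussian couplings without the bias, we prove that every bounded sign-covariant adaptation rule loses fitness geometrically, at any noise and selection strength. We also find the best rate at which such a rule can retain a pattern.

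## 1. Introduction

Many biological and neural systems have fast state variables whose statistics slowly reshape the couplings between them. When both levels relax to equilibrium, they can be studied by partial annealing [1–3]. For nonequilibrium dynamics with fixed random couplings there is a rigorous mean-field theory [4]. Much less is known when the couplings are repeatedly rewritten from a nonequilibrium steady state.

Gene regulation is an example in which noise appears to help. In simulations, robust expression evolves only at intermediate noise [5, 6], and evolving spin models behave similarly [7]. Pham and Kaneko [8] proposed an adaptive dynamical mean-field theory of this effect. Their target genes, which determine fitness, are coupled by a Hebbian rule. Their noise window appears because the field that selects coherent loops through non-target genes itself depends on the noise. Fitness remains positive below that window.

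Their theory passes a single mean target coupling from one generation to the next. The underlying rule, however, gives each pair of genes its own field. If a gene is expressed with the wrong sign, the rule imprints that error on the offspring. Related drift occurs in models of plastic neural circuits [9, 10], and it is suggested by the local sign symmetry of Hebbian networks [11, 12]. This raises a question that the averaged theory cannot pose: *for how many generations is a fit phenotype inherited, and can noise change the answer from finitely many to infinitely many?*

In this paper we prove that it can. We work at strong Hebbian selection and weak intergroup coupling, and hold the selection for coherent loops constant. Noise alone then drives a transition from zero to positive long-run fitness, followed by a second transition back to zero (Theorem 1). Noise-induced order [13] and the reduction of sigmoid gain by noise [14] are known for fixed networks. Here the first transition takes place across generations, and each individual is ordered on both sides of it. To our knowledge, no such transition has been established for this class of models. We also prove a sharp limit on inheritance in the Gaussian ensemble of [8], which needs no small parameter (Theorem 2).

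## 2. Problem Formulation

Within a generation, the expression levels $x\in\mathbb R^n$ obey

$$dx=\big(-x+F(Ax)\big)\,dt+\sigma\,dB. \tag{1}$$

Here $F=\tanh$ acts componentwise, $\sigma>0$, and $B$ is a standard Brownian motion. The drift is $-x$ plus a bounded smooth term, so the stationary law is unique. We write $[\,\cdot\,]_\tau$ for its average in generation $\tau$.

The matrix $A$ is a rescaling of a binary genotype $J$ with zero diagonal. Following [8], the genotype is updated by

$$J_{ij}(\tau+1)=\operatorname{sign}\big(h_{ij}(\tau)+\xi_{ij}(\tau)/\beta\big). \tag{2}$$

The threshold noises $\xi_{ij}$ have a fixed continuous symmetric law and are drawn afresh in each generation. They are either all independent, or independent subject to $\xi_{ij}=\xi_{ji}$. The second choice gives reciprocal networks. Our results for binary networks cover both.

Let $\mathcal T$ be a set of $N$ target genes. We follow the fitness $\Psi$ and the order parameter $q$:

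$$\Psi(\tau)=\frac1{N^2}\sum_{i,j\in\mathcal T}[x_ix_j]_\tau,\qquad q(\tau)=\frac1N\Big(\sum_{i,j\in\mathcal T}[x_ix_j]_\tau^2\Big)^{1/2}. \tag{3}$$

For a diagonal sign matrix $S$, replacing $A$ by $SAS$ replaces $x$ by $Sx$. This preserves $q$ but in general changes $\Psi$. Thus $q$ detects any collective expression pattern, while $\Psi$ detects the fit one.

We use the exact steady state at finite $N$, then let $N\to\infty$, and finally let $\tau\to\infty$. A *limiting history* is any subsequential limit in distribution of $(\Psi(\tau),q(\tau))_{\tau\ge0}$ as $N\to\infty$. Such limits exist because $[x_i^2]_\tau\le(1+\sigma)^2$. Statements about them hold almost surely.

## 3. The inheritance of an expression pattern

### 3.1. Model description

Besides the targets, there is a set $\mathcal O$ of $N_o=\lfloor\alpha N\rfloor$ non-target genes. We take

$$A_{ij}=\begin{cases}\kappa J_{ij}/N,& i,j\text{ in the same group},\\ gJ_{ij}/\sqrt N,& i,j\text{ in different groups}.\end{cases} \tag{4}$$

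The powers of $N$ on the target and intergroup blocks are those of [8, Appendix C], where $\kappa=g=1$. We measure noise by

$$v=g^2\sigma^2/2 .$$

This is the variance that the targets' own noise contributes to the input of a non-target gene. The corresponding variance for a target gene is $\alpha v$. We fix $\alpha,\kappa,v>0$ and take $g$ small but independent of $N$.

With $Z$ a standard normal variable, define

$$\Phi_v(h)=\mathbb E\tanh(h+\sqrt v\,Z),\qquad \chi(v)=\Phi_v'(0). \tag{5}$$

The gain $\chi$ decreases strictly from $1$ to $0$. The function $\Phi_v$ is odd, increasing, and strictly concave on $(0,\infty)$. Hence

$$m=\Phi_{\alpha v}(\kappa m) \tag{6}$$

has a positive solution exactly when $\kappa\chi(\alpha v)>1$. This solution is unique and satisfies $\kappa\Phi_{\alpha v}'(\kappa m)<1$.

### 3.2. Specification of the feedback fields

Between target genes we use the Hebbian field $h_{ij}(\tau)=[x_ix_j]_\tau$. Selection is strong: $\beta=\beta_N\to\infty$, at any rate. Dividing this field by the population's mean fitness, as in [8], only substitutes another divergent $\beta_N$.

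Between non-target genes, $h_{ij}=0$. Between the groups we replace the state-dependent field of [8] by a constant, chosen so that

$$\mathbb EJ_{il}=\mathbb EJ_{li}=\lambda g/\sqrt N,\qquad i\in\mathcal T,\ l\in\mathcal O. \tag{7}$$

The parameter $\lambda\ge0$ favours coherent paths, those with $J_{il}J_{lj}>0$. It does not depend on the noise.

Initially $J_{ij}(0)=\epsilon_i\epsilon_j$ for distinct targets, where $\epsilon_i=\pm1$ and $N^{-1}\sum_i\epsilon_i\to u_0\in(0,1]$. The other blocks are drawn as in later generations.

### 3.3. Effective dynamics across generations

When $\kappa\chi(\alpha v)>1$ and $g$ is small, the target block continues to encode one sign pattern, but the pattern changes. Let $u_\tau$ denote its mean sign, and put

$$c=\frac{\kappa\lambda^2}{\chi(v)},\qquad I=\frac{\kappa^2}{2\alpha g^4\chi(v)^2}. \tag{8}$$

**Proposition 1.** *Suppose that $\kappa\chi(\alpha v)>1$. For all sufficiently small $g$, every limiting history satisfies*

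$$\Psi(\tau)=\big(m^2+O(g)\big)u_\tau^2,\qquad q(\tau)=m^2+O(g), \tag{9}$$

$$u_{\tau+1}=(1-\rho_\tau)u_\tau+\rho_\tau\tanh(c_\tau u_\tau), \tag{10}$$

*where $c_\tau=c\,(1+O(g))$ and $\ln(1/\rho_\tau)=I\,(1+O(g))$. The implied constants and the bound on $g$ depend only on $\alpha,\kappa,\lambda,v$.*

The proof is in Appendices A–D. The mechanism is as follows. A non-target gene transmits its mean input with gain $\chi=\chi(v)$. The bias (7) therefore gives each target a common push $\eta$, and the random intergroup signs add a static Gaussian error of variance $V$, where

$$\eta\simeq\alpha\lambda^2g^4\chi\,mu,\qquad V\simeq\alpha g^4\chi^2m^2 .$$

A target changes sign when this error overcomes its Hebbian input $\kappa m$, and its descendants inherit the change. The log-ratio of the probabilities of repair and damage is approximately $2\kappa m\eta/V=2cu$. Since $\eta$ is linear in the gain and $V$ is quadratic, lowering the gain favours repair.

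## 4. Results

**Theorem 1.** *Consider the model of Section 3, with $\beta_N\to\infty$ and fixed $\alpha,\kappa,v>0$ and $\lambda\ge0$. In each case below there is $g_0>0$ such that, for $0<g<g_0$, every limiting history has the stated behaviour.*

**(a)** *If $\kappa\chi(\alpha v)>1$ and $c<1$, then $q(\tau)=m^2+O(g)$ in all generations, but $\Psi(\tau)\to0$. More precisely, (9) holds with*

$$e^{-\tau/L_-}\le u_\tau/u_0\le e^{-\tau/L_+},\qquad \ln L_\pm=I\,(1+O(g)).$$

**(b)** *If $\kappa\chi(\alpha v)>1$ and $c>1$, then again $q(\tau)=m^2+O(g)$. Both $\liminf_\tau\Psi(\tau)$ and $\limsup_\tau\Psi(\tau)$ are positive and of the form*

$$m^2u_*^2+O(g),\qquad\text{where } u_*=\tanh(cu_*),\quad u_*>0.$$

**(c)** *If $\kappa\chi(\alpha v)<1$, then $\Psi(\tau)=q(\tau)=0$ in every generation.*

For $\kappa>1$, define $v_2$ by $\chi(\alpha v_2)=1/\kappa$. Suppose that the bias lies in the range

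$$\chi(v_2)<\kappa\lambda^2<1. \tag{11}$$

Then $\chi(v_1)=\kappa\lambda^2$ defines a threshold $0<v_1<v_2$, and all three phases occur (Table 1). For $\alpha=1$, condition (11) is simply $\kappa^{-2}<\lambda^2<\kappa^{-1}$.

**Table 1.** The phases under condition (11), for $g$ small enough at the given $v$.

| Phase | Noise | Order $q$ | Long-run fitness |
|---|---|---|---|
| drifting | $0<v<v_1$ | $m^2+O(g)$ | $0$ |
| robust | $v_1<v<v_2$ | $m^2+O(g)$ | $m^2u_*^2+O(g)$ |
| para-attractor | $v>v_2$ | $0$ | $0$ |

Choose one value of $v$ in each interval, and take $g$ below all three values of $g_0$. Increasing $\sigma$, with every other parameter fixed, then first rescues the lineage and later destroys its order. Even at $\lambda=0$, where fitness is always lost, noise below $v_2$ multiplies the leading exponent of the lifetime by $\chi(v)^{-2}$.

One may ask whether a better rule could prevent the loss without any bias. We answer this in the symmetric Gaussian ensemble that underlies the mean-field equations of [8]. Only the $N$ targets are kept, the matrix $A$ is symmetric with zero diagonal, and

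$$A_{ij}(\tau+1)=\frac{\mu_{ij}(\tau)}N+\sqrt{\frac\alpha N}\,G_{ij}(\tau),\qquad i<j, \tag{12}$$

with fresh independent standard normal $G_{ij}(\tau)$.

Call a rule $\mu(\tau)=\mathcal R_\tau(A(\tau))$ *admissible* if $|\mu_{ij}|\le1$ and it is sign-covariant: $\mathcal R_\tau(SAS)=S\mathcal R_\tau(A)S$ for all diagonal sign matrices $S$. The rule may use fresh randomness, in which case this equality is required in law. The Hebbian rule $\mu_{ij}=\tanh(\beta_\tau[x_ix_j]_\tau)$ is admissible for every $\sigma$ and every deterministic sequence $\beta_\tau$. This includes normalisation by the population's mean fitness.

**Theorem 2.** *For every $\alpha>0$ there are numbers $\theta_N$ such that every admissible rule, from every initial condition, satisfies*

$$|\mathbb E\mu_{ij}(\tau)|\le\theta_N^{\,\tau}\quad(i\ne j),\qquad \mathbb E\Psi(\tau)\le(1+\sigma)^2\big(\theta_N^{\,\tau}+N^{-1}\big). \tag{13}$$

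*Moreover,*

$$\theta_N\to\theta=\operatorname{erf}\big(\sqrt{\gamma/2}\big)^2<1, \tag{14}$$

*where $\gamma$ is the largest nonnegative solution of $\alpha\gamma=\mathbb E\tanh(\gamma+\sqrt\gamma Z)$. The first bound in (13) is asymptotically sharp: some admissible rule and initial condition give $\mathbb E\mu_{ij}(\tau)\to\theta^\tau$ for every $\tau\ge1$.*

The proof is in Appendix E. At $\alpha=1/2$, the value used in [8], we have $\gamma\le2$ and hence $\theta<0.72$. For $\alpha\ge1$ we have $\theta=0$. Thus no state of positive limiting fitness is stationary in (12) once each pair keeps its own Hebbian field. The optimal rule uses Ising correlations at the Nishimori temperature, as in finite-temperature decoding [15, 16].

## 5. Discussion

Order and fitness behave differently under Hebbian inheritance. The rule can maintain a pattern indefinitely, but it has no preference for the fit one. In Theorem 1 that preference comes from the coherent loops. Their input is only $O(g^4)$ in any one generation, yet it determines the long-run fitness through the odds of rare heritable errors.

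The mechanism recalls Kaneko's comparison of genetic and non-genetic phenotypic variance [5]. Fluctuations due to expression noise are averaged out before the genotype is rebuilt, whereas errors due to random couplings are passed on. Noise suppresses these errors by lowering the gain of the non-target genes, until it also destroys the order of the targets. In our regime $v_1$ is independent of $\alpha$ and $v_2\propto1/\alpha$. The window therefore narrows as non-target genes are added, unlike the window in [8].

Theorem 1 does not cover finite $\beta$, the values $\kappa=g=1$, or the state-dependent intergroup rule of [8]. It also leaves open the critical points and the emergence of order from a random genotype. Theorem 2 has no small parameter, but concerns only the Gaussian ensemble. Finite $\beta$ is a natural next case, since a gene's expression magnitude would then be inherited together with its sign.

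## Appendices

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell^p$ norm, and $\|b\|=|b|/\sqrt N$. Constants $C$ depend only on $\alpha,\kappa,\lambda,v$, while $C_g$ may also depend on $g$. The symbol $o(1)$ refers to $N\to\infty$ at fixed $g$. Square brackets average over the expression noise, and $\mathbb E$ over everything else. We abbreviate $\Phi=\Phi_{\alpha v}$ and $\chi=\chi(v)$. The Gaussian Poincaré, Gaussian concentration and Efron–Stein inequalities are used in their standard forms [17].

Let $W$ be the intergroup part of $A$. The norm bound for matrices with independent bounded centred entries [18, Theorem 4.4.5], together with (7), gives $\|W\|_{\rm op}\le Cg$ outside an event of probability $O(e^{-N})$. We take $g$ small enough that $Cg\le1/4$. The bounded quantities defined below are set to zero if $\|W\|_{\rm op}>1/2$. The exceptional event is negligible even after summation over all couplings, and we omit it from now on.

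### A. The network with a frozen Hebbian input

Let $z$ be the stationary solution of $dz=-z\,dt+\sigma\,dB$. For a deterministic vector $f$, let $y$ be the unique bounded solution on $\mathbb R$ of

$$\dot y=-y+F\big(f+W(y+z)\big). \tag{A.1}$$

It exists by contraction, and $|y_k|\le1$. We call $x^f=y+z$ the *frozen process* and write $a=[x^f]=[y]$.

Suppose that $\tilde y$ has at most polynomial growth and solves (A.1) with an additional term $\varphi(t)$ on the right. Gronwall's inequality gives

$$|y(t)-\tilde y(t)|\le\int_0^\infty e^{-s/2}|\varphi(t-s)|\,ds. \tag{A.2}$$

Adding a function of unit $L^2$ norm to $\dot B$ moves $z(t)$ by at most $\sigma/\sqrt2$. By (A.2), it moves $x^f(t)$ by at most $\sqrt2\sigma$. The Poincaré inequality therefore yields

$$\operatorname{Cov}\big(x^f(t)\big)\preceq2\sigma^2\,\mathrm{Id}. \tag{A.3}$$

**Lemma A.** *For $\psi\in C^2[-1,1]$ and any deterministic set $\mathcal S$ of genes, $X=N^{-1}\sum_{k\in\mathcal S}\psi(a_k)$ has variance $O(1/N)$ over $W$.*

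*Proof.* Let $\delta$ denote differentiation with respect to $W$ in a direction $\Xi$, and let $h=f+Wx^f$. Then $\delta h=W\delta y+\Xi x^f$, and

$$(\partial_t+1)\delta y=F'(h)\,\delta h,$$
$$(\partial_t+1)\delta^2y=F'(h)\big(W\delta^2y+2\Xi\,\delta y\big)+F''(h)(\delta h)^2 .$$

Thus $|\delta a|\le2[\,|\Xi x^f|\,]\le C_g\sqrt N\|\Xi\|_F$, so $\|\nabla_WX\|_F=O(1)$.

If $\Xi$ has bounded entries and is supported on one pair $(j,k),(k,j)$, then $\Xi x^f$ has bounded moments. The two equations give $|\delta a|+|\delta^2a|\le C_g$, and hence $\delta^2X=O(N^{-1/2})$. Resampling this pair therefore changes $X$ by at most

$$O(N^{-1/2})\big(|\partial_{jk}X|+|\partial_{kj}X|\big)+O(N^{-3/2}).$$

The sum of the squares is $O(1/N)$, and Efron–Stein applies. ∎

Now suppose that $\kappa\chi(\alpha v)>1$. Given a target pattern $\epsilon$, extended by zero on $\mathcal O$, take $f=\kappa M\epsilon$. Each target coordinate of $Wz$ is centred Gaussian with variance $vN_o/N$, and $\|Wy\|\le Cg$. For large $N$ it follows that

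$$\|a_{\mathcal T}-\Phi(\kappa M)\epsilon\|\le Cg. \tag{A.4}$$

The function $M\mapsto\mathbb E\,\epsilon\cdot a/N$ is continuous by (A.2), and it lies within $Cg$ of $\Phi(\kappa M)$. Since $\kappa\Phi'(\kappa m)<1$, the intermediate value theorem provides a deterministic $M$ with

$$M=\mathbb E\,\epsilon\cdot a/N,\qquad M=m+O(g). \tag{A.5}$$

### B. The mean expression of a single gene

We use the cavity method [19], together with a two-copy argument for random projections as in [20]. Delete gene $k$ from the frozen network and mark the remaining system by hats. Let $w$ and $w'$ be row $k$ and column $k$ of $W$. Both have norm at most $Cg$, so (A.2) gives $|a_{-k}-\hat a|\le C_g$. Put $v_k=\alpha v$ for a target and $v_k=v$ for a non-target.

**Lemma B.** *There is an odd nondecreasing function $\phi$, determined by the deleted system and not depending on $f_k$, such that*

$$a_k-\phi(f_k+w\cdot\hat a)\to0\quad\text{in probability}.$$

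*For large $N$ it satisfies $\sup_H|\phi'(H)-\Phi_{v_k}'(H)|\le Cg$.*

The first error vanishes at fixed $g$. This is what lets us resolve probabilities as small as $e^{-I}$.

*Proof. Step 1: the reaction of the network.* Let $\hat h$ be the input in the deleted system, and put $\hat D=\operatorname{diag}F'(\hat h)$. Let $U(t,s)$ be the propagator generated by $-\mathrm{Id}+\hat D(t)\hat W$. The response $R(t,s)=U(t,s)\hat D(s)$ is independent of $(w,w',z_k)$ and satisfies $\|R(t,s)\|_{\rm op}\le e^{-(t-s)/2}$. Define

$$d_0(t)=\int_{-\infty}^tR(t,s)w'x^f_k(s)\,ds,\qquad p=\hat Wd_0+w'x_k^f .$$

Regard $x_k^f$ as a given input. Then $\hat y+d_0$ solves the equation for $y_{-k}$ up to a Taylor remainder of Euclidean norm at most $|p|_4^2$.

The coordinates of $w'$ are independent, of size $O(N^{-1/2})$ and of mean $O(N^{-1})$. Hence $\mathbb E|Pw'|_4^4\le C\|P\|_{\rm op}^4/N$ for every fixed matrix $P$. Since $|x_k^f|\le1+|z_k|$, Minkowski's inequality gives $\mathbb E[\,|p|_4^2\,]\to0$. By (A.2),

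$$\mathbb E\big[\,|y_{-k}-\hat y-d_0|\,\big]\to0 .$$

Let $\Gamma(t,s)$ be the average of $w^{\mathsf T}R(t,s)w'$ over $(w,w')$. The variance of this bilinear form is at most $C\|R(t,s)\|_{\rm op}^2/N$, and $|\Gamma(t,s)|\le Cg^2e^{-(t-s)/2}$. Up to an error that vanishes in $L^1$, the input of gene $k$ is therefore

$$H+\zeta_w(t)+\int_{-\infty}^t\Gamma(t,s)x_k^f(s)\,ds,$$

where $H=f_k+w\cdot\hat a$ and $\zeta_w=w\cdot(\hat x-\hat a)$.

Let $Y(H,\zeta)$ be the value at time zero of the bounded solution of the scalar equation

$$\dot y=-y+F\big(H+\zeta+\Gamma(y+z_k)\big), \tag{B.1}$$

where $\Gamma$ acts as an integral operator. For small $g$ this solution is unique. Summing the Neumann series with weight $e^{s/4}$ gives

$$|Y(H,\zeta)-Y(H',\zeta')|\le2\int_0^\infty e^{-s/4}\big(|H-H'|+|\zeta-\zeta'|(-s)\big)\,ds. \tag{B.2}$$

Consequently $a_k-[Y(H,\zeta_w)]\to0$ in $L^1$.

*Step 2: separating the static input from the fluctuations.* Let $\tilde w$ have independent $\mathcal N(0,g^2/N)$ entries on the support of $w$, and define

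$$\phi(H)=\mathbb E_{\tilde w}[Y(H,\zeta_{\tilde w})].$$

Reversing the signs of $H$, $\tilde w$ and $z_k$ shows that $\phi$ is odd. With two independent copies of the noise, the mean square of $[Y(H,\zeta_w)]-\phi(H)$ equals

$$\mathbb E\Big[\big(Y^1(H,\zeta_w^1)-\phi(H)\big)\big(Y^2(H,\zeta^2_w)-\phi(H)\big)\Big]. \tag{B.3}$$

We have $\mathbb E[\zeta_w(t)^2]\le C_g$ and $\mathbb E[(\zeta_w(t)-\zeta_w(s))^2]\le C_g|t-s|$, and the same bounds hold for $\tilde w$. By (B.2), we may replace these paths by step functions on a finite time grid, with an arbitrarily small error uniformly in $N$.

Condition on $\hat W$ and both noises. The integrand is now a bounded Lipschitz function of finitely many linear forms in $w$. The sum of the third moments of their summands tends to zero in probability. Lindeberg's theorem therefore allows us to replace $w$ by $\mathbb Ew+\tilde w$.

Since $|\mathbb Ew|\to0$, (A.3) shows that the conditional means of $\zeta^1$ and $\zeta^2$ tend to zero. The conditional covariances between the three blocks $H,\zeta^1,\zeta^2$ have the forms

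$$\frac{g^2}N\sum_j\hat a_j\big(\hat x^b_j(t)-\hat a_j\big),\qquad \frac{g^2}N\sum_j\big(\hat x_j^1(t)-\hat a_j\big)\big(\hat x^2_j(s)-\hat a_j\big),$$

where $b=1,2$ and $j$ runs over the support of $w$. By (A.3), both have mean square $O(1/N)$. We may therefore use independent copies of $\tilde w$ in the three blocks. Averaging the first factor over its own noise and its own copy then gives zero. Thus (B.3) tends to zero.

*Step 3: the slope.* Let $h$ be the argument of $F$ in (B.1). The derivative $y_H=\partial_Hy$ solves

$$(\partial_t+1)y_H=F'(h)(1+\Gamma y_H).$$

Hence $|y_H|\le2$ and $|\Gamma y_H|\le Cg^2$. It follows that $y_H\ge0$ and

$$y_H(0)=\int_0^\infty e^{-s}F'(h(-s))\,ds+O(g^2).$$

The difference $h-H-\tilde w\cdot z$ equals $\tilde w\cdot(\hat y-\hat a)+\Gamma(y+z_k)$. Its mean modulus is at most $Cg+Cg^2(1+\sigma)=O(g)$. Finally, $\tilde w\cdot z(t)$ converges in law to $\mathcal N(0,v_k)$. This proves the bound on $\phi'$. ∎

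### C. The steady-state correlations

We now compare the true steady state with the frozen process. Consider a deterministic sequence $A=\kappa K+W+\Delta$, with $W$ as above and $\|\Delta\|_{\rm op}\to0$. The matrix $K$ is supported on the target block and has entries of modulus at most $1/N$. In particular,

$$\|K\|_{\rm op}\le\|K\|_F\le1,\qquad |Kb|_\infty\le\|b\|.$$

**Lemma C.** *Assume one of the following.*

1. *$\kappa\chi(\alpha v)>1$, $K=\epsilon\epsilon^{\mathsf T}/N$ and $f=\kappa M\epsilon$, where $M=m+O(g)$ and $\epsilon\cdot a/N-M\to0$.*
2. *$\kappa\chi(\alpha v)<1$ and $f=0$. In this case $a=0$ by symmetry, and we set $M=m=0$.*

*Then, for small $g$, the steady state of (1) satisfies $\|[xx^{\mathsf T}]-aa^{\mathsf T}\|_F=o(N)$.*

*Proof.* Write the stationary solution of (1) as $x=y+z$, so that $|y_k|\le1$, and put $\zeta=Wz$. Probabilities in this proof refer to the noise.

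*Step 1: two laws of large numbers.* With $\mathcal P=\kappa K[-2,2]^n$, let

$$\mathcal E_1=\sup_{p\in\mathcal P}\big\|K\big(F(p+\zeta)-\Phi(p)\big)\big\|,$$
$$\mathcal E_2=\big\|K\big(\operatorname{diag}F'(f+\zeta)-\Phi'(\kappa M)\,\mathrm{Id}\big)K\big\|_F .$$

Both have mean $o(1)$. To see this, view them as functions of the standard Gaussian vector $\sqrt2z/\sigma$, and note that $\sigma\|W\|_{\rm op}\le C$.

For fixed $p$, each coordinate inside $\mathcal E_1$ has mean $o(1)$ and Lipschitz constant $CN^{-1/2}$, so its mean square is $o(1)$. The matrix $K$ has at most $\delta^{-2}$ singular values above $\delta$. Hence $\mathcal P$ has a $C\delta$-net for $\|\cdot\|$ whose size is bounded in $N$, and this handles the supremum. Each entry inside $\mathcal E_2$ has mean $o(1/N)$ and Lipschitz constant $CN^{-3/2}$, which gives the second claim.

*Step 2: locating the steady state.* We show that, for any $\delta>0$ and sufficiently small $g$,

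$$\Pr\Big(\min_\pm\|\kappa Kx\mp f\|>\delta\Big)\to0. \tag{C.1}$$

Set $2\omega=1-\kappa\Phi'(\kappa m)>0$. In case 2, the vector $p=\kappa Ky$ satisfies

$$\frac d{dt}\|p\|\le-2\omega\|p\|+Cg+C\big(\mathcal E_1+\|Kz\|+\|\Delta x\|\big).$$

The last term has mean $o(1)$. Integrating from $-\infty$ proves (C.1).

In case 1, the overlap $r=\epsilon\cdot x/N$ has diffusion coefficient $\sigma/\sqrt N$ and drift $b(r)+e$, where

$$b(r)=-r+\Phi(\kappa r),\qquad e=\epsilon\cdot F(Ax)/N-\Phi(\kappa r).$$

Put $\Omega=2N/\sigma^2=Ng^2/v$ and $\bar e(r)=[\,e\mid r\,]$. Stationarity gives $[\Omega\psi(r)(b+e)+\psi'(r)]=0$ for all $\psi\in C_c^\infty(\mathbb R)$. Thus $r$ has a positive density $\pi$ with

$$(\ln\pi)'=\Omega\,(b+\bar e). \tag{C.2}$$

Because $|b+\bar e+r|\le1$, this density decays at rate at least $\Omega$ outside $[-2,2]$. Inside that interval $|(\ln\pi)'|\le3\Omega$, so $\pi\ge e^{-13\Omega}$ there for large $N$.

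For $|r|\le2$ we have $|e|\le Cg+\mathcal E_1+\|\Delta z\|$. The random part has mean $o(1)$ and Lipschitz constant $CN^{-1/2}$. Gaussian concentration provides a constant $C_1$, independent of $g$, such that

$$\Pr\big(|e|>C_1g,\ |r|\le2\big)\le e^{-14\Omega}.$$

Since $|e|\le2$, Jensen's inequality and the lower bound on $\pi$ give

$$\int_{-2}^2\big(|\bar e|-C_1g\big)_+\,dr\le2e^{-\Omega}.$$

By (C.2), uniformly on $[-2,2]$,

$$\Omega^{-1}\ln\frac{\pi(r)}{\pi(0)}=\int_0^rb(s)\,ds+O(g)+o(1).$$

The integral attains its maximum only at $\pm m$. For small $g$, the law of $r$ therefore concentrates on any prescribed neighbourhood of these two points. This proves (C.1).

*Step 3: convergence to the frozen process.* Let $\mathcal G$ be the event $r(0)>0$ in case 1, and the sure event in case 2. Fix $\delta=\omega/(16\kappa^2)$, and call a time *good* if $\|\kappa Kx-f\|\le\delta$.

For fixed $T$, the total duration of bad times in $[0,T]$ tends to zero in probability on $\mathcal G$. This follows from (C.1) and Fubini's theorem once passages between the two signs are excluded in case 1. On $[0,T]$, the overlap $r$ is uniformly within $o(1)$ of the 2-Lipschitz function $\epsilon\cdot y/N$, in probability. A passage would therefore spend time at least $m/4$ in $|r|\le m/2$, and this has vanishing probability by Step 2.

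Drive $x^f$ by the same noise and put $d=x-x^f$, so that $|d_k|\le2$. Then

$$\dot d=-d+D\,(\kappa Kd+Wd+\varphi),\qquad \varphi=\kappa Kx^f-f+\Delta x,$$

where $D$ is the diagonal matrix of secant slopes of $F$. By (A.3) and the hypotheses, $[\|\varphi\|]\to0$. At good times, the diagonal of $D$ is within $\delta+Cg+\|\Delta x\|$ of $F'(f+\zeta)$ in the norm $\|\cdot\|$. Also, $\kappa\Phi'(\kappa M)\le1-\omega$ for small $g$. Using $\mathcal E_2$ and $|Kd|_\infty\le\|d\|$, we obtain at good times

$$\frac d{dt}\|Kd\|\le-\omega\|Kd\|+(\kappa\delta+Cg)\|d\|+o(1),$$
$$\frac d{dt}\|d\|\le-\tfrac12\|d\|+\kappa\|Kd\|+o(1),$$

with errors that vanish in $L^1$.

Hence $\mathcal L=\|Kd\|+\omega\|d\|/(2\kappa)$ satisfies $\dot{\mathcal L}\le-\omega'\mathcal L+o(1)$ at good times, for a constant $\omega'>0$. At all times $\mathcal L$ and $\dot{\mathcal L}$ are bounded. On $\mathcal G$ we therefore have $\|d(T)\|\le Ce^{-\omega'T}+o(1)$ in probability.

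The symmetry $x\to-x$ gives $\Pr(\mathcal G)\ge1/2$ and $[xx^{\mathsf T}]=[x(T)x(T)^{\mathsf T}\mid\mathcal G]$. Replacing $x$ by $x^f$ on the right costs at most $N(C_ge^{-\omega'T}+o(1))$ in Frobenius norm. By (A.3), the conditional second-moment matrix of $x^f-a$ is at most $4\sigma^2\,\mathrm{Id}$, and its conditional mean has length at most $2\sigma$. Replacing $x^f$ by $a$ therefore costs a further $O(\sqrt N)$. Let $N\to\infty$ and then $T\to\infty$. ∎

### D. Derivation of Equation (10) and of the three phases

*Proof of Proposition 1.* We show inductively that the target block of $J(\tau)$ differs from $\epsilon\epsilon^{\mathsf T}$ in $o(N^2)$ entries, in probability, for a pattern $\epsilon$ determined by earlier generations. This holds at $\tau=0$.

Assume it at generation $\tau$. Then $A=\kappa\epsilon\epsilon^{\mathsf T}/N+W+\Delta$, with $W$ independent of $\epsilon$. The target block of $\Delta$ has Frobenius norm $o(1)$, and its non-target block has operator norm $O(N^{-1/2})$, both in probability. Choose $M$ by (A.5). Lemmas A and C give

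$$N^{-1}\big\|[xx^{\mathsf T}]_\tau-aa^{\mathsf T}\big\|_F\to0\quad\text{in probability}. \tag{D.1}$$

Let $u=N^{-1}\sum_i\epsilon_i$. Let $a_t,q_t$ be the expected averages of $a_k,a_k^2$ over the targets, and let $a_o,q_o$ be those over the non-targets. To obtain estimates uniform in $\epsilon$, it suffices to treat deterministic sequences of patterns along which these five numbers and $M$ converge. We use the same letters for their limits.

By Lemma A and the central limit theorem, the cavity input $w\cdot\hat a$ is asymptotically Gaussian given the deleted system. For a non-target it has mean $\lambda g^2a_t$ and variance $g^2q_t$. For a target it has mean $\eta=\alpha\lambda g^2a_o$ and variance $V=\alpha g^2q_o$.

Equation (A.4) gives $q_t=m^2+O(g)$. The non-targets are exchangeable, and for each of them Lemma B gives $|\phi'(H)-\chi|\le C(g+|H|)$. Oddness gives $\mathbb E\phi(g\sqrt{q_t}Z)=0$. Consequently,

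$$a_o=\lambda g^2\chi a_t\,(1+O(g)),\qquad q_o=g^2\chi^2m^2(1+O(g)),$$

and therefore

$$\eta=\alpha\lambda^2g^4\chi a_t\,(1+O(g)),\qquad V=\alpha g^4\chi^2m^2(1+O(g)). \tag{D.2}$$

Next fix a target $k$ and reset $f_k$ to either of $\pm\kappa M$. By (A.2), this changes $a$ by $O(1)$ in Euclidean norm. It leaves the function $\phi$ of Lemma B unchanged, and it makes $k$ exchangeable with the targets of the chosen sign. Lemmas A and B thus give, for smooth $\psi$,

$$\frac1N\sum_{i\in\mathcal T}\psi(a_i)=\sum_\pm\frac{1\pm u}2\,\mathbb E\,\psi\Big(\phi\big(\pm\kappa M+\eta+\sqrt VZ\big)\Big)+o(1) \tag{D.3}$$

in probability, with the same $\phi$ in both terms and $Z$ independent of $\phi$.

Taking $\psi(a)=a$ and using oddness gives $a_t=u(m+O(g))+O(|\eta|)$. Since $|\eta|\le Cg^4|a_t|$, we obtain

$$a_t=mu\,(1+O(g)). \tag{D.4}$$

Together with (D.1), this proves (9).

The function $\phi$ has the sign of its argument, and $|\phi(H)|\ge\min(1,|H|)/C$. Since $V>0$, (D.3) shows that the fraction of targets with $|a_i|\le\delta$ is at most $C_g\delta+o(1)$ for small $\delta$. By (D.1) and $\beta_N\to\infty$, only $o(N^2)$ pairs have

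$$\big|[x_ix_j]_\tau-a_ia_j\big|+|\xi_{ij}|/\beta_N\ge\delta^2 .$$

Letting $\delta\to0$ completes the induction, with the new pattern $\epsilon_i'=\operatorname{sign}a_i$ (taken to be $+1$ if $a_i=0$).

The same bound on small $|a_i|$ allows $\psi=\operatorname{sign}$ in (D.3). Write $Q(t)=\Pr(Z>t)$ and $p_\pm=Q\big((\kappa M\pm\eta)/\sqrt V\big)$. The new mean sign converges to

$$u'=u-(1+u)p_++(1-u)p_-=(1-\rho)u+\rho\tanh\Big(\tfrac12\ln\frac{p_-}{p_+}\Big),$$

where $\rho=p_++p_-$.

Here $\kappa M/\sqrt V$ is of order $g^{-2}$, while $\eta/\sqrt V=O(g^2)$. The Mills inequalities $t\le-Q'(t)/Q(t)\le t+1/t$, with (D.2) and (D.4), give

$$\tfrac12\ln\frac{p_-}{p_+}=\frac{\kappa M\eta}V\big(1+O(g^4)\big)=cu\,(1+O(g)),$$
$$\ln\frac1\rho=\frac{\kappa^2M^2}{2V}+O\Big(\ln\frac1g\Big)=I\,(1+O(g)).$$

In each generation, the finite-$N$ quantities thus approach in probability the compact set defined by (9), (10) and these error bounds. Pass to a further subsequence along which the mean signs converge jointly with the history. The limit satisfies all the stated relations. ∎

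*Proof of Theorem 1.* In cases (a) and (b), Proposition 1 gives $c_\tau\in[c_-,c_+]$ and $\rho_\tau\in[\rho_-,\rho_+]\subset(0,1)$, where $c_\pm=c(1+O(g))$ and $\ln(1/\rho_\pm)=I(1+O(g))$.

In case (a), take $g$ small enough that $c_+<1$. Then

$$(1-\rho_+)u_\tau\le u_{\tau+1}\le\big(1-(1-c_+)\rho_-\big)u_\tau,$$

which gives the stated lifetimes.

In case (b), take $c_->1$. The increasing maps

$$T_\pm(u)=(1-\rho_-)u+\rho_-\tanh(c_\pm u)$$

have positive fixed points $u_\pm=u_*+O(g)$, each attracting all of $(0,1]$. Induction on (10) gives

$$T_-^\tau\big(\min(u_0,u_-)\big)\le u_\tau\le T_+^\tau(1).$$

Every limit point of $u_\tau$ therefore lies in $[u_-,u_+]$, and (9) gives the claim.

In case (c), apply case 2 of Lemma C in each generation, with $K$ equal to the actual target block of $J$ divided by $N$. ∎

### E. Derivation of Equations (13) and (14)

Let $s$ be uniform on $\{\pm1\}^N$, and observe $Y_{ij}=s_is_j/N+\sqrt{\alpha/N}\,G_{ij}$ for $i<j$. Define

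$$\Pi(Y)=\mathbb E(ss^{\mathsf T}\mid Y),\qquad \theta_N=\mathbb E|\Pi_{12}(Y)|.$$

By Bayes' formula, $\Pi(Y)$ is the correlation matrix of the Ising model with couplings $Y$ at temperature $\alpha$.

*The bound.* Let $\mathcal C$ be the class of bounded measurable functions satisfying $O(SAS)=S_{11}S_{22}O(A)$. For $O\in\mathcal C$, put

$$\hat O(\mu)=\mathbb E\,O\big(\mu/N+\sqrt{\alpha/N}\,G\big).$$

Then $\hat O\in\mathcal C$, so $\hat O(\mu)=\mathbb E\,s_1s_2\hat O(S\mu S)$ with $S=\operatorname{diag}s$. If $|\mu_{ij}|\le1$, consider the symmetric matrix with entries

$$\mu_{ij}Y_{ij}+\sqrt{(1-\mu_{ij}^2)\,\alpha/N}\;G'_{ij},$$

where $G'$ is an independent copy of $G$. Given $s$, it has the law of $S\mu S/N+\sqrt{\alpha/N}\,G$. It depends on $s$ only through $Y$. Conditioning on $(Y,G')$ therefore gives

$$|\hat O(\mu)|\le\theta_N\sup|O|.$$

By admissibility, the transition operator of each generation maps $\mathcal C$ into itself, and we have shown that its norm there is at most $\theta_N$. Iterate this bound for $O(A)=\mathbb E\,\mathcal R_\tau(A)_{12}$ and for $O(A)=[x_1x_2]$. The same argument applies to every pair, which proves (13).

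*The limit.* We use two published results.

- Deshpande, Abbe and Montanari [21] prove that $N^{-2}\mathbb E\|ss^{\mathsf T}-\Pi\|_F^2\to1-(\alpha\gamma)^2$. Here $\gamma=0$ for $\alpha\ge1$, and $\gamma$ is the unique positive fixed point for $\alpha<1$.
- For $\alpha<1$, Montanari and Venkataramanan [22, Theorem 2] construct estimators $\hat s^{(t)}\in[-1,1]^N$ with the following property. Up to a global sign, the empirical law of $s_i\hat s_i^{(t)}$ converges almost surely to that of $\tanh(\gamma_t+\sqrt{\gamma_t}Z)$, and $\gamma_t\to\gamma$ as $t\to\infty$.

Both papers also observe the diagonal of $Y$, which is independent of $s$ and can be simulated.

For $\alpha\ge1$, the first result gives $\theta_N\to0$. For $\alpha<1$, let $H=\gamma+\sqrt\gamma Z$. Its density satisfies $p(-h)=e^{-2h}p(h)$, whence

$$\mathbb E\tanh^2H=\mathbb E\tanh H=\alpha\gamma,\qquad \mathbb E|\tanh H|=\mathbb E\operatorname{sign}H=\operatorname{erf}\big(\sqrt{\gamma/2}\big).$$

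Thus $\hat s^{(t)}\hat s^{(t)\mathsf T}$ attains the minimal mean square error as $N\to\infty$ and then $t\to\infty$. Orthogonality of conditional expectation gives, in the same limit,

$$N^{-2}\,\mathbb E\big\|\Pi-\hat s^{(t)}\hat s^{(t)\mathsf T}\big\|_F^2\to0. \tag{E.1}$$

Averaging the absolute values of the entries proves (14).

*Sharpness.* Let $\mathcal R(A)$ be the off-diagonal part of $\epsilon\epsilon^{\mathsf T}$, where $\epsilon$ is a uniformly chosen maximiser of $\epsilon^{\mathsf T}\Pi(A)\epsilon$ over $\{\pm1\}^N$. This rule is admissible. Starting from $A_{ij}(0)=1/N$, all Ising correlations are positive, so $\mu_{ij}(0)=1$.

Sign and permutation symmetry give

$$\mathbb E\big(\mu_{12}(\tau+1)\mid\mu(\tau)\big)=\theta_N'\,\mu_{12}(\tau),\qquad \theta_N'=N^{-2}\,\mathbb E\max_\epsilon\epsilon^{\mathsf T}\Pi(Y)\epsilon+o(1).$$

For $\alpha<1$, (E.1) and the identity $\max_\epsilon(\epsilon\cdot b)^2=|b|_1^2$ show that $\theta_N'\to\theta$. For $\alpha\ge1$, we have $|\theta_N'|\le\theta_N\to0$. Hence $\mathbb E\mu_{12}(\tau)=(\theta_N')^\tau\to\theta^\tau$. ∎

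## References

[1] A. C. C. Coolen, R. W. Penney and D. Sherrington. Coupled dynamics of fast spins and slow interactions: an alternative perspective on replicas. *Phys. Rev. B* 48:16116, 1993.

[2] D. E. Feldman and V. S. Dotsenko. Partially annealed neural networks. *J. Phys. A* 27:4401, 1994.

[3] L. Albanese, A. Alessandrelli, A. Barra, S. Franz and F. Ricci-Tersenghi. Partial annealing and pattern decorrelation in associative neural networks. arXiv:2605.10304, 2026.

[4] T. Cabana and J. Touboul. Large deviations, dynamics and phase transitions in large stochastic and disordered neural networks. *J. Stat. Phys.* 153:211, 2013.

[5] K. Kaneko. Evolution of robustness to noise and mutation in gene expression dynamics. *PLoS ONE* 2:e434, 2007.

[6] M. Amemiya and A. Sakata. A reexamination of noise-driven robustness evolution in gene regulatory networks. arXiv:2607.18645, 2026.

[7] A. Sakata, K. Hukushima and K. Kaneko. Funnel landscape and mutational robustness as a result of evolution under thermal noise. *Phys. Rev. Lett.* 102:148101, 2009.

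[8] T. M. Pham and K. Kaneko. Dynamical theory for adaptive systems. arXiv:2306.01403.

[9] Y. F. Kalle Kossio, S. Goedeke, C. Klos and R.-M. Memmesheimer. Drifting assemblies for persistent memory: neuron transitions and unsupervised compensation. *PNAS* 118:e2023832118, 2021.

[10] S. Qin et al. Coordinated drift of receptive fields in Hebbian/anti-Hebbian network models during noisy representation learning. *Nat. Neurosci.* 26:339, 2023.

[11] S. Elitzur. Impossibility of spontaneously breaking local symmetries. *Phys. Rev. D* 12:3978, 1975.

[12] M. Kemuriyama, T. Matsui and K. Sakakibara. Gauged neural network: phase structure, learning, and associative memory. arXiv:cond-mat/0203136.

[13] C. Van den Broeck, J. M. R. Parrondo and R. Toral. Noise-induced nonequilibrium phase transition. *Phys. Rev. Lett.* 73:3395, 1994.

[14] J. Touboul, G. Hermann and O. Faugeras. Noise-induced behaviors in neural mean field dynamics. *SIAM J. Appl. Dyn. Syst.* 11:49, 2012.

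[15] P. Ruján. Finite temperature error-correcting codes. *Phys. Rev. Lett.* 70:2968, 1993.

[16] H. Nishimori. Optimum decoding temperature for error-correcting codes. *J. Phys. Soc. Jpn.* 62:2973, 1993.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] M. Mézard, G. Parisi and M. A. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.

[20] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12:793, 1984.

[21] Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the two-groups stochastic block model. arXiv:1507.08685; journal version in *Inf. Inference* 6:125, 2017.

[22] A. Montanari and R. Venkataramanan. Estimation of low-rank matrices via approximate message passing. *Ann. Statist.* 49:321, 2021; arXiv:1711.01682.
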